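# Single Seeds and Exposed Individuals: What Differential Privacy Leaks about Contagious Attributes on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits the effect of one record on a release. When an attribute spreads by contagion, an adversary can still infer that record from the others. We determine which individuals are exposed in this way, for the Independent Cascade model on any undirected network with nodes seeded independently at rate $h$.

Let $\Lambda_v$ be the largest change in belief about node $v$ that any output of any $\varepsilon$-differentially private mechanism can cause. Let $p_v$ be the probability that $v$ is active, and $\Delta_v$ the increase in $p_v$ when the seed rate rises to $h+\varepsilon$. For $\theta=\varepsilon/h<1$ we prove
$$p_v\Delta_v\le \Lambda_v\le C_\theta\,\Delta_v^{\chi}\log(e/\Delta_v),$$
where $\chi>0$ depends only on $\theta$ and $\chi=1-O(\theta)$ as $\theta\to0$. Hence, for fixed $\theta<1$, a node's leakage vanishes if and only if the probability that its cluster contains exactly one seed vanishes. No assumption is made on degrees, expansion or distance from criticality.

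## 1 Introduction

Consider a health agency that publishes private statistics about a habit that spreads among friends. The agency follows Differential Privacy (DP), and its adversary knows the friendship network and the law of the contagion. A resident asks how much the adversary can learn about her in particular.

Rezaei and Gao [2] observed in experiments that influential nodes are easier to attack. Rezaei, Gao and Sarwate [1] gave an explanation in two random graph models: an accurate count reveals whether the giant component was activated, and influencers tend to lie in that component. This identifies one attack. It does not say whether other nodes are safe, or whether a different release supports a stronger attack.

A full answer has to cover every DP mechanism and every output, including outputs so unlikely that the posterior is far from the prior across the whole network. We show that one simple statistic of the prior nevertheless governs the answer.

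**Our Contribution:** All results concern undirected Independent Cascades with independent seeds at rate $h$, and a budget $\varepsilon=\theta h$ with $\theta<1$. Leakage is the additive change in the adversary's belief.

- Theorem 4.1 bounds each node's worst-case leakage from both sides by the effect that extra seeding at rate $\varepsilon$ has on that node. The bounds are always polynomially related. For nodes whose activation probability is bounded below, they agree up to a logarithm and an exponent $1-O(\theta)$.
- Corollary 5.1 characterizes the exposed nodes. They are those with a non-negligible chance of owing their activation to a single seed.
- Corollary 5.2 shows that exposure is exceptional. On a geometric grid of seed rates, a node is exposed at only a bounded number of points, whatever the network.
- Corollary 5.3 treats networks with one giant component and otherwise small ones. With a constant expected number of seeds, the exposed nodes are exactly those with a non-negligible chance of lying in the giant component. With a growing number, all leakage vanishes, while the count can still be released with sublinear error.

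## 2 Related Work

DP [3] gives only weak inferential guarantees for correlated records. The general remedy, group privacy, multiplies $\varepsilon$ by the size of a connected component of the network. Pufferfish [4] makes the adversary's prior explicit. Song, Wang and Chaudhuri [5] give Pufferfish mechanisms for general priors and for Bayesian networks, and Bai et al. [7] study composition and translation from DP. In the presence of a giant component, [1] shows that the Wasserstein mechanism of [5] adds noise of order $n$. That paper closes by asking whether small changes to its assumptions allow privacy.

Ghosh and Kleinberg [6] study the worst case over all DP mechanisms, as we do. They identify the extremal mechanism for positively affiliated priors, and they bound the leakage under a Dobrushin-type condition of weak dependence. Cascades can be strongly dependent, and they are not positively affiliated. On a three-node path with transmission rate $q\in(0,1)$, as $h\to0$,
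$$P(110)P(011)\sim4h^2q^2(1-q)^2,\qquad P(111)P(010)\sim3h^2q^2(1-q)^2 .$$
We borrow their observation that a DP likelihood divided by the Laplace likelihood is monotone. We combine it with the conditional association theorem of van den Berg, Häggström and Kahn [9].

In percolation terms, the seeds are a ghost field [12]. Our use of exploration martingales descends from Aizenman, Kesten and Newman [10] and Hutchcroft [11]. Gladkov and Zimin [13, Conjecture 6.3] (see also [14]) conjectured a related bound on the covariance of two connection events. Their question corresponds to a release that depends on one other node. Here the likelihood depends on all $n$ nodes and may vary by a factor $e^{\varepsilon n}$.

## 3 Preliminaries

### 3.1 Data and Contagion Model

An undirected network has $n$ nodes and a transmission rate $q_e\in[0,1]$ on each edge. We use the triggering set description of the Independent Cascade [8]. Each edge is open independently with probability $q_e$, and $C_v$ is the open cluster of $v$.

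Each node is independently a seed with probability $1-e^{-h}$, where $0<h\le\log 2$. The expected number of seeds $s$ thus satisfies $s/n\le h\le 2s/n$. Node $v$ is active, written $x_v=1$, when $C_v$ contains a seed. We write $p_v=p_v(h)=P(x_v=1)$ and $X=\sum_v x_v$.

### 3.2 Privacy and Utility

A mechanism $\mathcal M$ is $\varepsilon$-DP if changing one bit of $x$ changes the probability of any output event by a factor of at most $e^\varepsilon$. An example is the Laplace count $X+\mathrm{Lap}(1/\varepsilon)$, whose expected error is $1/\varepsilon$. The adversary knows the network, the rates and the mechanism, and sees only the output.

**Definition 1 (Leakage).**
$$\Lambda_v=\sup_{\mathcal M,\,O}\ \big|P(x_v=1\mid \mathcal M(x)\in O)-p_v\big|,$$
where $\mathcal M$ ranges over $\varepsilon$-DP mechanisms and $O$ over events of positive probability.

When $p_v$ is bounded away from $0$ and $1$, small leakage is equivalent to a small Pufferfish parameter for the secret $x_v$.

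**Definition 2 (Seed response).**
$$\Delta_v=p_v(h+\varepsilon)-p_v(h)=E\big[e^{-h|C_v|}(1-e^{-\varepsilon|C_v|})\big].$$

The seed response is an average of a bounded function of cluster size. It can therefore be estimated for all nodes at once by sampling triggering sets.

## 4 Extra Seeds and the Privacy of a Node

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For each $\theta\in(0,1)$ there is $\chi\in(0,1)$, with $1/\chi\le1+C\theta/(1-\theta)^6$, such that in the model of Section 3 with $\varepsilon=\theta h$, every node of every network satisfies*
$$\Delta_v^2\ \le\ p_v\Delta_v\ \le\ \Lambda_v\ \le\ \frac C\chi\,\Delta_v^{\chi}\log\frac e{\Delta_v}.$$
*The Laplace count already has an output event that changes the belief by at least $p_v\Delta_v$.*

In particular, if $\theta\le1/2$ and $\theta\log(1/\Delta_v)\le1$, then $\Lambda_v=O(\Delta_v\log(e/\Delta_v))$. We have not optimized the constants.

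For the upper bound we reveal $C_v$ gradually. The posterior differs from the prior in the rate at which open edges are found. We bound this difference by the fluctuations of two martingales, whose total entropy is small when $\Delta_v$ is small.

### 4.1 Posteriors as Tilted Cascades

We work in a class of models closed under merging nodes. An *instance* consists of:

- a finite node set with a root $v$;
- masses $h_i>0$, where node $i$ is a seed with probability $1-e^{-h_i}$;
- weights $\beta_{ij}\in[0,\infty)$, where pair $ij$ is open with probability $1-e^{-\beta_{ij}}$;
- a function $f(x)>0$ such that flipping $x_i$ changes $\log f$ by at most $\theta h_i$.

Let $P_f$ have density $f(x)/Ef$ with respect to the prior $P$. With $h_i=h$ and $f(x)=P(\mathcal M(x)\in O)$, this is the adversary's posterior. The case $q_e=1$ follows by continuity. For $f_*(x)=\exp(-\theta\sum_i h_ix_i)$ we write $P_*$.

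Let $h(C)$ be the total mass of a set $C$. For a second node $w$, put
$$k=h(C_v),\quad l=h(C_w),\quad A_k=e^k-1,$$
$$a=P(x_v=0)=Ee^{-k},\quad b=P_f(x_v=0),\quad \Delta=E[e^{-k}(1-e^{-\theta k})].$$
We must bound $|a-b|$. Four elementary facts will be used.

**(F1) Deletion.** Condition on $C_w=C\not\ni v$ and on the seeds in $C$. Under $P_f$, the rest is the posterior of an instance on the remaining nodes. Deleting nodes can only decrease $k$ under the prior, so it can only increase $a$.

**(F2) The inactive set.** Under $P_f$, given $x$, pairs of inactive nodes are open independently with their prior probabilities. Pairs joining an inactive node to an active one are closed.

**(F3) An isolated root.** If all weights at $v$ vanish, then given the other statuses, $v$ is inactive with probability $1/(1+A_kr)$ for some $r\in[e^{-\theta k},e^{\theta k}]$. Hence
$$e^{-(1+\theta)k}\le b\le e^{-(1-\theta)k},\qquad |b-a|\le(e^{\theta k}-1)\,b. \tag{1}$$

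**(F4) Merging.** Merge $v$ with $w$ by adding their masses and parallel weights and restricting $f$. A prime denotes a quantity in the merged instance. Put $R=E'f/Ef$. Raising $\beta_{vw}$ adds an independent parallel edge, so every posterior mean $z$ of a function of the clusters and seeds satisfies
$$\partial z/\partial\beta_{vw}=R(z'-z). \tag{2}$$

To compute $R$, fix the clusters, with $C_v\ne C_w$, and the statuses of all other clusters. Let $f_{ij}$ be the value of $f$ when $x_v=i$ and $x_w=j$. Up to a common factor, the four cases have weights
$$f_{00},\qquad A_kf_{10},\qquad A_lf_{01},\qquad A_kA_lf_{11}.$$
After merging, the total weight is $f_{00}+(A_kA_l+A_k+A_l)f_{11}$. So $R-1$ is the normalized sum, over such configurations, of
$$A_k(f_{11}-f_{10})+A_l(f_{11}-f_{01}). \tag{3}$$
The first term is at most $A_k(e^{\theta l}-1)\min(f_{10},f_{11})$ in absolute value, and the second is symmetric. Also $e^{\theta l}-1\le e^{-(1-\theta)l}A_l$. Writing
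$$\alpha=P_f(x_v=0,x_w=1),\qquad \delta=P_f(x_v=x_w=1,\ C_v\ne C_w),$$
we obtain $|R-1|\le2\delta\le2$. Finally, $Rb'=b-\alpha$.

### 4.2 The Attack

The event that the Laplace count is at most $0$ has likelihood $f_*(x)/2$, so its posterior is $P_*$. Give each node $i$ an independent *mark* with probability $1-e^{-\theta h_i}$. Let $\mathcal E$ be the event that no cluster contains both a seed and a mark. Given the edges and seeds, $\mathcal E$ has probability $f_*(x)$. Thus $P_*$ is the prior conditioned on $\mathcal E$.

Let $\pi=P(C_v\text{ is marked}\mid\mathcal E)$. Under the prior, $C_v$ is marked and unseeded with probability $\Delta$. Given such a cluster, $\mathcal E$ becomes the same event in the network with $C_v$ deleted, where it is at least as likely. Hence $\pi\ge\Delta$.

Next condition on $\mathcal E$ and on the union of the marked clusters. If this union contains $v$, then $v$ is inactive. Otherwise the edges and seeds outside it have their prior law, so $v$ is inactive with probability at least $a$. Therefore
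$$P_*(x_v=0)\ge\pi+(1-\pi)a\ge a+(1-a)\Delta.$$
Since $\Delta\le E[1-e^{-k}]=1-a$, both lower bounds of Theorem 4.1 follow.

### 4.3 Exploring the Cluster

Give each pair $e$ an interval of length $\beta_e$ carrying a unit-rate Poisson process. The pair is open when its interval contains a point.

Start from the explored set $\{v\}$. By a fixed rule, choose a pair that joins the explored set to an outside node $w$ and is not fully scanned. Scan its interval at unit speed. If a point is found, add $w$ to the explored set. Repeat until no such pair remains, at a time $T$. The explored set is then $C_v$.

Let $\mathcal F_t$ be the history and $N_t$ the number of points found. Seeds are not revealed. Given $\mathcal F_t$, what remains is an instance whose root is the merged explored set and whose weights are the unscanned lengths. All our quantities thus become processes, with $w$ the current target. The time $T$ and the number of jumps are bounded.

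The $P$-martingale $E[f\mid\mathcal F_t]$ is multiplied by $R$ at a jump. By the change of measure formula for point processes [15], $N$ has intensity $R$ under $P_f$, and the likelihood ratio on $\mathcal F_T$ satisfies
$$\log\mathcal L=\int_0^T\log R\,dN-\int_0^T(R-1)\,dt. \tag{4}$$
A posterior mean $z_t$ is a $P_f$-martingale that jumps to $z'$ at rate $R$. The prior mean $a_t$ jumps to $a(1-u)$, where $u=P(x_w=1\mid x_v=0)$, and between jumps it grows at speed $au$.

Suppose a martingale $z_t\in[0,1]$ jumps to $z'$ at rate $\rho$ and is absolutely continuous between jumps. Computing the drifts of $z^2$ and $z\log z$, and using $y\log y-y+1\ge(\sqrt y-1)^2$, gives
$$E\!\int\rho\,(z'-z)^2dt\le1,\qquad E\!\int\rho\,(\sqrt{z'}-\sqrt z)^2dt\le E\,[z_0\log(1/z_0)]. \tag{5}$$

We need two preliminary estimates, which are proved in the appendices. Put
$$\tau=\frac{2\theta}{1+\theta},\qquad \kappa=(1+\theta)\frac{1+\tau}{1-\tau},\qquad \frac1\gamma=1+\frac\theta{1-\theta}+\frac{16\tau}{(1-\tau)^2}.$$

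**Lemma 4.2.** *In every instance, $E_f[e^{-\theta k};\,x_v=0]\ge a^\kappa$.*

**Lemma 4.3.** *In every instance and for every nondecreasing $g:(0,\infty)\to(0,1]$,*
$$E_f[g(k);\,x_v=0]\le\big(E[g(k);\,x_v=0]\big)^\gamma .$$

Define
$$\phi=(1-e^{-\theta k})\mathbf 1\{x_v=0\},\qquad c=E_f\phi .$$
Lemma 4.3 gives $c\le b\le a^\gamma$ and $c\le\Delta^\gamma$ in every instance.

### 4.4 Proof of the Upper Bound

The symbol $\lesssim$ hides absolute constants. Fix $\lambda\in(0,1)$ and $L>0$, and set
$$K=e^{\theta L},\quad \zeta=e^{-(1-\theta)L},\quad \xi=\zeta\lambda^{-\kappa},\quad \Gamma=K\lambda^{\gamma-\kappa},\quad \omega=c_0\log(e/c_0).$$
Assume $\xi\le1/32$. Let $S$ be the first time that $t=T$, or $a_t<\lambda$, or $c_t>1/(8K)$. For a process $Y$, write $\|Y\|^2=E_f\int_0^SY^2dt$.

**Step 1: two entropy bounds.** Put $\alpha_\phi=E_f[\phi\,x_w]$ and
$$B=E_f\big[e^{-\theta k}(1-e^{-\theta l});\ x_v=x_w=0,\ C_v\ne C_w\big].$$
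Merging two inactive clusters does not change $x$, and in all other cases the merged root is active. Hence
$$Rc'=E_f\big[1-e^{-\theta h(C_v\cup C_w)};\ x_v=x_w=0\big]=c-\alpha_\phi+B. \tag{6}$$
Define
$$Z_1=\big|\sqrt{Rc'}-\sqrt{Rc}\big|,\qquad Z_2=\sqrt{Rc'}-\sqrt{c-\alpha_\phi},\qquad Z=Z_1+Z_2.$$
Applying (5) to $c_t$ gives $\|Z_1\|^2\le\omega$.

For $Z_2$, reveal the whole vector $x$ at time $0$ and consider $\hat c_t=E_f[\phi\mid x,\mathcal F_t]$. This martingale is zero when $x_v=1$. When $x_v=0$, (F2) shows that it jumps at rate $1-x_w$, to a value we call $\hat c'$. By (5) and the concavity of $z\log(1/z)$,
$$E_f\int_0^S(1-x_w)\big(\sqrt{\hat c'}-\sqrt{\hat c}\big)^2dt\le\omega.$$
Given $\mathcal F_t$, the mean of $(1-x_w)\hat c$ is $c-\alpha_\phi$. By (6), the mean of $(1-x_w)\hat c'$ is $Rc'$. The function $(\sqrt y-\sqrt z)^2$ is jointly convex, so Jensen's inequality gives $\|Z_2\|^2\le\omega$. Thus
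$$\|Z\|\le2\sqrt\omega. \tag{7}$$
Also $Y=R|b'-b|$ satisfies $\|Y\|\le\sqrt3$, by (5) and $R\le3$.

**Step 2: a pointwise bound on the tilt.** Split the first term of (3) according to whether $l\le L$, and the second according to whether $k\le L$. This gives
$$|R-1|\le K\alpha_\phi+K\,E_f[1-e^{-\theta l};\ x_v=1,\ x_w=0]+2\zeta\delta.$$
Condition on $C_w\not\ni v$ and its status, and apply (F1) and Lemma 4.2 to the remaining instance. We get
$$B\ge a^\kappa E_f[1-e^{-\theta l};\ x_w=0,\ C_v\ne C_w],\qquad \alpha\ge a^\kappa\delta.$$
So before time $S$,
$$|R-1|\le K\alpha_\phi+Ka^{-\kappa}B+2\xi\alpha .$$
From (6) and $Rb'=b-\alpha$ we have
$$B=Z_2\big(Z_2+2\sqrt{c-\alpha_\phi}\big)\le Z^2+2\sqrt c\,Z,$$
$$\alpha_\phi\le2\sqrt c\,\big(\sqrt c-\sqrt{c-\alpha_\phi}\big)\le2\sqrt c\,Z+2c|R-1|,$$
$$\alpha\le Y+|R-1|.$$
Since $2Kc+2\xi\le1/2$, the terms in $|R-1|$ can be moved to the left:
$$|R-1|\le2Ka^{-\kappa}(Z^2+4\sqrt c\,Z)+4\xi Y. \tag{8}$$
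Both $a$ and $c$ are at most $a^\gamma$, so $Ka^{-\kappa}\max(a,c)\le\Gamma$. Use (8) when $Z\le\sqrt c$, and $|R-1|\le2$ otherwise. In both cases,
$$\sqrt c\,|R-1|\le10\,\Gamma Z+4\xi Y. \tag{9}$$

**Step 3: the fluctuations of the prior.** Let $D=|\sqrt{Rc'}-\sqrt c|$. Then $D\le Z+\sqrt c\,|R-1|$, so (7) and (9) give $\|D\|\lesssim\Gamma\sqrt\omega+\xi$.

Under $P_f$, the process $c_t\log(1/a_t)$ has drift
$$-Rc'\log(1-u)-cu\ \ge\ (c-2\sqrt c\,D)(u+u^2/2)-cu\ \ge\ \tfrac14cu^2-9D^2 .$$
Since $c\le a^\gamma$, concavity gives
$$E_f[c_S\log(1/a_S)]\le\gamma^{-1}E_f[c_S\log(1/c_S)]\le\omega/\gamma.$$
Therefore
$$\|\sqrt c\,u\|\lesssim\Gamma\sqrt{\omega/\gamma}+\xi. \tag{10}$$

**Step 4: the total drift.** Under $P_f$, the process $a_t$ has drift $(1-R)au$, while $b_t$ is a martingale. Thus
$$|a_0-b_0|\le J+E_f|a_S-b_S|,\qquad J=E_f\int_0^S|R-1|\,au\,dt. \tag{11}$$
The drift of $a_t^2$ is $R(au)^2-2(R-1)a^2u$, so $E_f\int_0^SR(au)^2dt\le1+2J$. Also $(au)^2\le R(au)^2+|R-1|au$. Hence $\|au\|^2\le1+3J$, and so $\|au\|\le1+2J$.

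Multiply (8) by $au$, integrate, and apply Cauchy–Schwarz:
$$J\le2\Gamma\big(\|Z\|^2+4\|Z\|\,\|\sqrt c\,u\|\big)+4\sqrt3\,\xi\,(1+2J).$$
Since $8\sqrt3\,\xi<1/2$, the bounds (7) and (10) yield
$$J\lesssim\Gamma^2\omega/\gamma+\xi. \tag{12}$$

**Step 5: the stopping time.** One of three cases holds at time $S$.

- If $a_S\le\lambda$, then $|a_S-b_S|\le\lambda^\gamma$.
- If $c_S\ge1/(8K)$, then $|a_S-b_S|\le8Kc_S$.
- If $S=T$, the root is isolated. By (1), $|a_S-b_S|$ is at most $Kc_S$ when $k\le L$ and at most $\zeta$ when $k>L$.

Since $E_fc_S=c_0\le\omega$, (11) and (12) give
$$|a_0-b_0|\lesssim\lambda^\gamma+\xi+\Gamma^2\omega/\gamma. \tag{13}$$

It remains to choose the parameters. Put
$$\mu=\frac{2\theta}{1-\theta}\Big(1+\frac\kappa\gamma\Big)+2\Big(\frac\kappa\gamma-1\Big),\qquad y=\omega^{1/(1+\mu)}.$$
If $y>1/32$, then trivially $|a_0-b_0|\le32y$. Otherwise take $\lambda=y^{1/\gamma}$, and take $L$ so that $\zeta=y^{1+\kappa/\gamma}$. Then $\lambda^\gamma=\xi=y$ and $\Gamma^2=y^{-\mu}$, so (13) gives $|a_0-b_0|\lesssim y/\gamma$.

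The function $z\log(e/z)$ increases on $(0,1]$ and $c_0\le\Delta^\gamma$, so $\omega\le\Delta^\gamma\log(e/\Delta)$. The theorem follows with $\chi=\gamma/(1+\mu)$. The stated bound on $1/\chi$ follows from
$$1/\gamma=1+O\big(\theta/(1-\theta)^2\big),\qquad \mu=O\big(\theta/(1-\theta)^4\big).\qquad\blacksquare$$

### 4.5 Notes on the Assumptions

*The exponent and the range of $\theta$.* Take a connected network with all $q_e=1$, and let $k=hn\to\infty$. Then $\Delta_v\le e^{-k}$, while $P_*(x_v=0)=1/(1+A_ke^{-\theta k})$. For $\theta<1$ this is asymptotic to $e^{-(1-\theta)k}$, so no exponent above $1-\theta$ is possible. For $\theta\ge1$ it stays at least $1/2$, so no bound that vanishes with $\Delta_v$ is possible.

*The factor $p_v$.* An isolated node has $\Delta_v=\Theta(\theta h)$ and $\Lambda_v=\Theta(\theta h^2)$. So this factor cannot be dropped from the lower bound.

*Directed networks.* Let half the nodes activate one another surely, and let one of them activate $v$ with probability $1/2$. Let $v$ surely activate all remaining nodes, with no arcs back. If $1\ll s\ll n$ and $\theta$ is fixed, then $\Delta_v\to0$. Yet with high probability $X$ is either $n$ or $n/2+o(n)$, according to $x_v$, so the Laplace count reveals $x_v$. The theorem therefore fails for directed networks.

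## 5 Who Is Exposed

Throughout this section $\theta\in(0,1)$ is fixed and $\varepsilon=\theta h$. Limits are taken along arbitrary sequences of networks, seed rates and nodes.

**Corollary 5.1 (Single-seed criterion).** *Let $d_v$ be the probability that $C_v$ contains exactly one seed. Then $\theta d_v^2/3\le\Delta_v\le\theta d_v$. Hence $\Lambda_v\to0$ if and only if $d_v\to0$.*

*Proof.* We have $d_v=\frac{e^h-1}{h}E[ke^{-k}]$, and the prefactor lies in $[1,1/\log2]$. The upper bound follows from $1-e^{-\theta k}\le\theta k$. For the lower bound, use
$$e^{-k}(1-e^{-\theta k})\ge\theta e^{-k}(1-e^{-k})\ge\theta(ke^{-k})^2$$
and Jensen's inequality. Theorem 4.1 gives the last claim. ∎

So the exposed nodes are those whose cluster has size of order $n/s$ with non-negligible probability. High degree is not needed: a node on an isolated path of $n/s$ sure edges is exposed.

**Corollary 5.2.** *For each $\eta>0$ there is a number $m(\theta,\eta)$ such that, for every network and node, $\Lambda_v\ge\eta$ at no more than $m(\theta,\eta)$ of the seed rates $h_j=(1+\theta)^{-j}\log2$, $j\ge0$.*

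*Proof.* The seed responses telescope:
$$\sum_j\big[p_v((1+\theta)h_j)-p_v(h_j)\big]\le1.$$
By Theorem 4.1, each rate with $\Lambda_v\ge\eta$ contributes at least a positive constant depending only on $\theta$ and $\eta$. ∎

### 5.1 Networks with a Giant Component

The next result uses the two structural conditions under which [1] shows that the Wasserstein mechanism adds linear noise.

**Corollary 5.3.** *Suppose that with high probability the largest open cluster $C_1$ has at least $\sigma n$ nodes, for a constant $\sigma>0$, and all others have at most $t_n$ nodes, where $st_n=o(n)$.*

1. *If $s$ stays between two positive constants, then $\Lambda_v\to0$ if and only if $P(v\in C_1)\to0$.*
2. *If $s\to\infty$, then $\max_v\Lambda_v\to0$, and the Laplace count has expected error $O(n/s)=o(n)$.*

*Proof.* Work on the high-probability event. Outside $C_1$, the integrand $e^{-k}(1-e^{-\theta k})$ of $\Delta_v$ is at most $\varepsilon t_n=o(1)$. Inside $C_1$ we have $\sigma s\le k\le2s$. There the integrand lies between two positive constants in the first case, and tends to zero in the second. Apply Theorem 4.1. ∎

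For example, the hypotheses hold for a typical Erdős–Rényi network $G(n,p)$ with $npq$ a constant above $1$ and $s=o(n/\log n)$.

The first part recovers the influencer phenomenon of [1] and adds a converse: at this budget, no DP mechanism exposes anyone else. The second part gives a positive answer, for additive leakage, to the closing question of [1]. An influencer's status may then be nearly certain in advance, but the release adds almost nothing to it.

## 6 Conclusion and Future Work

For undirected cascades with independent seeds and $\varepsilon<h$, the worst-case leakage of DP about a node is governed by that node's response to extra seeding. This reduces a supremum over all mechanisms and outputs to a quantity that a curator can estimate by simulation.

Several questions remain. We have not determined the best exponent $\chi(\theta)$, or whether the logarithm is needed. Our proofs do not cover a seed set of fixed size, or an adversary who also knows the statuses of other nodes. Directed networks will need a different statistic.

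## A Proof of Lemma 4.2

Add marks as in Section 4.2, independent of everything else under both $P$ and $P_f$. Call a cluster *clean* if it has no seed and no mark, and *dirty* otherwise. Put
$$\tilde b=P_f(C_v\text{ clean})=E_f[e^{-\theta k};x_v=0],\qquad \tilde a=Ee^{-(1+\theta)k},\qquad \sigma=\frac{1+\tau}{1-\tau}.$$
By Jensen's inequality, $\tilde a\ge a^{1+\theta}$. So it suffices to show that $\tilde b\ge\tilde a^\sigma$.

**The cost of merging.** Let $\tilde\delta=P_f(C_v\ne C_w,\text{ both dirty})$. We claim that
$$R-1\le\tau\tilde\delta. \tag{14}$$
In (F4), normalize $f_{11}=1$ and write $s_k=e^{-\theta k}$. Then $f_{10}\ge s_l$, $f_{01}\ge s_k$ and $f_{00}\ge s_ks_l$. So (3) is at most
$$A_k(1-s_l)+A_l(1-s_k).$$
The weight of the event that both clusters are dirty is at least $W_kW_l$, where $W_k=A_k+s_k(1-s_k)$. By convexity, $A_k\ge(1-s_k)/(\theta s_k)$. Therefore
$$W_k\ge(1-s_k)\Big(\frac1{\theta s_k}+s_k\Big)\ge(1-s_k)\frac{1+\theta}\theta .$$
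Thus $1-s_k\le\tau W_k/2$ and $A_k\le W_k$, and likewise for $l$. This proves (14).

**Induction.** We induct on the number of nodes. If the root is isolated, (1) gives $\tilde b\ge e^{-(1+2\theta)k}\ge\tilde a^\sigma$.

Now raise the weights at the root continuously from zero to their actual values. It suffices to show that $\log\tilde b-\sigma\log\tilde a$ has nonnegative derivative in each $\beta_{vw}$ whenever $\tilde b\le\tilde a^\sigma$.

At such a point, put $y=\tilde b'/\tilde b$ and $y_0=\tilde a'/\tilde a\le1$. The induction hypothesis for the merged instance gives $y\ge y_0^\sigma$. By (2), we must show that
$$R(1-y)\le\sigma(1-y_0).$$
This is clear if $y\ge1$, so assume $y<1$.

We have $P_f(C_v\text{ clean},\,C_w\text{ dirty})=\tilde b(1-Ry)$. Given a dirty cluster $C_w\not\ni v$, (F1) and the induction hypothesis show that $C_v$ is clean with probability at least $\tilde a^\sigma\ge\tilde b$. Hence $\tilde\delta\le1-Ry$. By (14), $R\le(1+\tau)/(1+\tau y)$, and so
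$$R(1-y)\le\frac{(1+\tau)(1-y)}{1+\tau y}\le\sigma(1-y^{1/\sigma})\le\sigma(1-y_0).$$
For the middle inequality, note that both sides vanish at $y=1$. Comparing derivatives reduces it to $(1+\tau y)/(1+\tau)\ge y^{\tau/(1+\tau)}$, which is the weighted AM–GM inequality. ∎

## B Proof of Lemma 4.3

We use the following result [9, Theorem 3.2]. In independent bond percolation on a graph with directed and undirected edges, fix a source and a set of other nodes. Conditional on the source reaching none of these nodes, any two increasing functions of its open cluster are nonnegatively correlated.

**Association.** Add a source with an arc to each node $i$, open with probability $1-e^{-h_i}$. Add a sink with an arc from each node $i$, open with probability $1-e^{-\theta h_i}$. Then $x$ indicates the nodes reached from the source, and $P_*$ is the law conditioned on the sink not being reached. So increasing functions of $x$ are nonnegatively correlated under both $P_*$ and $P_*(\cdot\mid x_v=0)$.

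Let $g\ge0$ be nondecreasing. By (F2), $E[g(k)\mathbf 1\{x_v=0\}\mid x]$ is a decreasing function of $x$, and it is the same under every $P_f$. The ratio $f/f_*$ is increasing. With $u_*=P_*(x_w=1\mid x_v=0)$, it follows that
$$E_f[g(k);x_v=0]\le E_*[g(k);x_v=0], \tag{15}$$
$$E_*[g(k);\,x_v=0,\ x_w=1]\le u_*\,E_*[g(k);x_v=0]. \tag{16}$$
By (15), we may assume from now on that $f=f_*$.

**The tilt under $f_*$.** The negative of (3) equals
$$A_k(e^{\theta l}-1)f_{11}+A_l(e^{\theta k}-1)f_{11}.$$
Each term is at most $\theta A_kA_lf_{11}$, and the second is also at most $A_lf_{01}$. So
$$0\le1-R\le\theta\delta+\min(\theta\delta,\alpha).$$
Activating an inactive $C_v$ multiplies its weight by $A_ke^{-\theta k}$, which increases with $k$. Applying (16) to this function gives $\delta\le u_*(1-b)$. Also $\alpha=u_*b$. The maximum of $\theta(1-b)+\min(\theta(1-b),b)$ over $b\in[0,1]$ is $\tau$. Hence
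$$0\le1-R\le\tau u_*. \tag{17}$$

**Change of measure.** Let $z_t=E_*[g(k)\mathbf 1\{x_v=0\}\mid\mathcal F_t]$, and let $z^\circ_t$ be the same quantity under the prior. We compare three laws on $\mathcal F_T$:

- $P_*$, under which $N$ has intensity $R$;
- $Q=P_*(\cdot\mid x_v=0)$, under which it has intensity $Rb'/b=1-u_*$;
- $\nu$, with density $z_T/z_0$ relative to $P_*$, under which it has intensity $\rho=Rz'/z$.

Merging two inactive clusters does not decrease $g$, so (16) gives $\rho\ge1-u_*$.

Both $d\nu/dP_*$ and $d\nu/dQ$ are at most $1/z_0$. So both relative entropies are at most $\log(1/z_0)$. The relative entropy of $\nu$ with respect to a law of intensity $\rho_1$ is
$$E_\nu\!\int\big(\rho\log(\rho/\rho_1)-\rho+\rho_1\big)dt\ \ge\ E_\nu\!\int(\sqrt\rho-\sqrt{\rho_1})^2dt .$$
By the triangle inequality,
$$E_\nu\int\big(\sqrt R-\sqrt{1-u_*}\big)^2dt\le4\log(1/z_0).$$
By (17), $\sqrt R-\sqrt{1-u_*}\ge(1-\tau)u_*/2$. Using (4) and $\log R\le R-1$, we obtain
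$$E_\nu\log\mathcal L\le E_\nu\!\int(1-\rho)(1-R)\,dt\le\tau E_\nu\!\int u_*^2\,dt\le\frac{16\tau}{(1-\tau)^2}\log\frac1{z_0}.$$

At time $T$ the root is isolated, so (1) gives $z_T\le e^{-(1-\theta)k}$ and $z_T\le e^{\theta k}z_T^\circ$. The first bound, together with $E_\nu\log(z_T/z_0)\ge0$, gives $E_\nu k\le\log(1/z_0)/(1-\theta)$. Finally, by Jensen's inequality,
$$z_0^\circ=z_0\,E_\nu\Big[\frac{z_T^\circ}{z_T\,\mathcal L}\Big]\ \ge\ z_0\exp\big(-\theta E_\nu k-E_\nu\log\mathcal L\big)\ \ge\ z_0^{1/\gamma}.\qquad\blacksquare$$
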